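# A SHARP NONLINEARITY THRESHOLD FOR GLOBAL BILEVEL PROGRAMMING UNDER QUADRATIC GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how nonlinear a bilevel program with a strongly monotone, polyhedrally constrained lower level may be before its global solution becomes hard to locate. Suppose that the program linearized at $u$ has error at most $\frac\tau2\|x-u\|^2$, and that the objective exceeds its minimum by at least $\frac\lambda2\|x-x^*\|^2$ on the whole feasible set. Let $q=\tau/\lambda$. We count evaluations of the data at feasible points and treat all other computations as free. The worst-case cost of locating $x^*$ is then bounded independently of the dimension for $q<1$, grows polynomially with it for $q=1$, and grows exponentially for $q>1$. For $q<1$, the best dimension-free contraction factor is exactly $\sqrt q$. The linesearch of Marcotte, Savard and Zhu, when it spans the feasible set, escapes from every nonglobal point if $q<1/5$ and can fail for every $q>1/5$. Averaging the solutions of the same linearized programs succeeds for all $q<1$.

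**Keywords:** Bilevel programming. Global optimization. Trust region. Lower complexity bounds.

## 1 A measure of nonlinearity for bilevel programming

Our subject is the global solution of the program

$$\begin{aligned}\min_{x\in X,\ y\in Y(x)}\quad & f(x,y)\\ \text{s.t.}\quad & \langle F(x,y),y-y'\rangle\le0\quad\forall y'\in Y(x),\end{aligned}$$

where $X\subset\mathbb R^n$ is a polytope contained in a given ball of radius $R$, and $Y(x)=\{y:Ax+By\ge b\}$ is nonempty on $X$. The setting is that of Marcotte, Savard and Zhu [10]: $f$, $F$ and their first derivatives are Lipschitz continuous, while $F$ and its linearizations are uniformly strongly monotone in $y$. Norms are Euclidean unless stated otherwise.

Let $y(x)$ be the lower level solution and $\tilde f(x)=f(x,y(x))$. Given $u\in X$, replace $f$ and $F$ by their first-order expansions $\bar f$ and $\bar F$ at $(u,y(u))$, and let $\bar y(x)$ be the resulting lower level solution. The *model* at $u$ is

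$$m_u(x)=\bar f(x,\bar y(x)).$$

Both $\tilde f$ and $m_u$ are continuous [10, Theorem 1]. The model is nonconvex in general, but mixed-integer linear programming yields its global minimum.

Algorithm BlTrust of [10] minimizes such models over trust regions. Its authors call it "semi-global" and suggest that it may reach a global optimum when $f$ and $F$ are mildly nonlinear. We ask how mild the nonlinearity must be, first for BlTrust and then for an arbitrary algorithm. Two positive constants make the question precise.

**Assumption 1** *For all $u,x\in X$, $\ |\tilde f(x)-m_u(x)|\le\frac\tau2\|x-u\|^2$.*

**Assumption 2** *There is $x^*\in X$ such that $\tilde f(x)\ge\tilde f(x^*)+\frac\lambda2\|x-x^*\|^2$ for all $x\in X$.*

These assumptions are in force throughout. We call $q=\tau/\lambda$ the *nonlinearity ratio*. It is unaffected by a rescaling of $x$ or of $f$.

Assumption 1 always holds in the setting of [10]. Let $l,l',L'$ be Lipschitz constants of $f$, $\nabla f$ and the Jacobian of $F$. Let $\beta$ be the monotonicity modulus and $\alpha$ a common Lipschitz constant of the reaction functions. Strong monotonicity gives $\beta\|y(x)-\bar y(x)\|\le\frac12L'(1+\alpha^2)\|x-u\|^2$, so one may take the constant of [10, Table 1],

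$$\tau=(1+\alpha^2)(l'+lL'/\beta).\tag{1}$$

Assumption 2 supplies the scale against which $\tau$ is measured. It allows many strict local minimizers, as the examples of Section 4 show.

We call a program *additive* if $F$ is affine and $f(x,y)=g(x)+\langle d,y\rangle$, where $\nabla g$ is $\tau$-Lipschitz. Such a program satisfies Assumption 1. Rescaling $y$ makes $\alpha$ arbitrarily small, and hence brings (1) arbitrarily close to the Lipschitz constant of $\nabla g$.

An algorithm knows $X,A,B,b,\tau$ and $\lambda$. An *evaluation* at $u\in X$ returns $y(u)$, $\bar f$ and $\bar F$. All other work is free, including the global solution of models. Table 1 lists our bounds on the number of evaluations required to find a point within distance $\eta<R$ of $x^*$.

| Ratio | Sufficient | Necessary in the worst case |
|---|---|---|
| $q<1$ | $\lceil 2\ln(R/\eta)/\ln(1/q)\rceil$ | the same number, for $n$ large enough |
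| $q=1$ | $\lceil(2n+2)\ln(R/\eta)\rceil$ | $\Omega(n^{1/4})$, for $\eta\le R/2$ |
| $q>1$ | $O(n^{5/2}q^{n/2})\,\lceil(2n+2)\ln(R/\eta)\rceil$ | $e^{\Omega(n)}$, for fixed $q$ and $\eta\le R/\sqrt q$ |

Table 1: Number of evaluations

The lower bounds apply to randomized algorithms that succeed with probability $2/3$. Those of the last two rows use additive programs. The threshold therefore remains at $q=1$ if $\tau$ is defined by (1).

Two methods reach this threshold. Each makes one evaluation per iteration, and neither tests for descent.

**Algorithms Average and MaxMin**

**Step 0** Let $x^0$ be the projection onto $X$ of the centre of the given ball, so that $\|x^0-x^*\|\le R$. Let $k\leftarrow0$.

**Step 1** Form the model $m_{x^k}$.

**Step 2 (Average)** With a stepsize $\theta_k\in(0,1]$, let

$$z^k\in\arg\min_{x\in X}m_{x^k}(x),\qquad x^{k+1}\leftarrow x^k+\theta_k(z^k-x^k).$$

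**Step 2 (MaxMin)** Let

$$x^{k+1}\leftarrow\arg\max_{v\in X}\ \min_{x\in X}\Big\{m_{x^k}(x)+\frac\tau2\|x-x^k\|^2-\frac\lambda2\|x-v\|^2\Big\}.$$

**Step 3** Increase $k$ by one and go to Step 1.

Average solves the subproblem of [10] with the trust region removed. MaxMin has a harder subproblem and attains the first row of Table 1.

Earlier work bears on these results in three ways.

- Colson, Marcotte and Savard [4] developed the approach of [10] computationally. Later methods with combinatorial models [8, 13], the theory of Taylor-like models [5] and the bilevel lower bounds of [3] address stationarity in the nonconvex case.

- The closest global guarantees known to us concern gradient projection onto a nonconvex set, under a restricted condition number below 2 (Beck and Teboulle [2], Jain and Kar [6]). Their argument carries over. A minimizer $z$ of $m_u+\frac\tau2\|\cdot-u\|^2$ over $X$ satisfies
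$$\frac\lambda2\|z-x^*\|^2\le\tilde f(z)-\tilde f(x^*)\le\tau\|u-x^*\|^2.$$
This gives the range $q<1/2$ and the factor $\sqrt{2q}$. We improve both to their optimal values. The same inequality turns our distance bounds into bounds on the objective, at the cost of one more evaluation.

- The hidden-minimum argument of Nemirovski and Yudin [11] yields exponential lower bounds once $q$ is a large enough constant. Ratios of the same kind govern the cluster problem of branch-and-bound near a minimizer [15]. We know of no earlier determination of the threshold over all algorithms.

We examine the linesearch of BlTrust first, then prove the upper bounds, and finally the lower bounds.

## 2 Global behaviour of the linesearch

**Lemma 1** *A global minimizer of the model is optimal up to second-order terms. More precisely, if $z$ minimizes $m_u$ over $X$, then*

$$\tilde f(z)-\tilde f(x^*)\le\frac\tau2\big(\|z-u\|^2+\|x^*-u\|^2\big).$$

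**Proof.** Apply Assumption 1 at $z$ and at $x^*$, and use $m_u(z)\le m_u(x^*)$. □

We need only the following facts about BlTrust. Each trial point minimizes $m_{x^k}$ over the intersection of $X$ with a trust region. The radii have the form $2^j\epsilon_0$, $j\in\mathbb Z$, and a trial point that increases $\tilde f$ is never accepted. When the ratio test fails at a radius below 1, a *linesearch* doubles the radius until it is at least 1. It then keeps the best of the trial points and $x^k$.

**Theorem 1** *Let $q<1/5$, and let $X$ have diameter at most 1 in the norm of the trust region. Then each linesearch multiplies $\tilde f(x^k)-\tilde f(x^*)$ by at most $3q/(1-2q)<1$. In particular, every run with infinitely many linesearches converges to $x^*$.*

**Proof.** Write $\Delta=\tilde f-\tilde f(x^*)$. The last trial point $z$ of a linesearch minimizes $m_{x^k}$ over $X$. Lemma 1 and Assumption 2 give

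$$\Delta(z)\le\frac\tau2\big(2\|z-x^*\|^2+3\|x^k-x^*\|^2\big)\le2q\,\Delta(z)+3q\,\Delta(x^k).$$

This proves the first claim. The second follows from Assumption 2, since no iteration increases $\Delta$. □

**Theorem 2** *For every $q>1/5$ and every initial radius $\epsilon_0$, there is a program with ratio $q$, on an interval $X$ of length at most 1, and a starting point $x^0\ne x^*$ that BlTrust never leaves, however many linesearches it performs.*

**Proof.** Choose as unit of length the number $2^j\epsilon_0$ that lies in $(1/2,1]$. We may then take $X=[0,1]$, and all radii are powers of two. Let $\tau=1$ and $\lambda=1/q$. Since $\lambda<5$, there are $a\in(1/2,1)$ and $\zeta\in(0,1/2)$ with

$$\lambda a^2/2+\zeta-1/2<\min\{\lambda,1\}\,a^2/2.\tag{2}$$

Let $h=\lambda a^2/2+\zeta a$ and $Y(x)=\mathbb R^3_+$. For a large constant $M$, define

$$\begin{aligned}
f&=h+\zeta(x-a)-y_2-y_3,\\
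F_1&=y_1-2M(x-a),\\
F_2&=y_2+y_1-M(x-a)-h-(x^2-a^2)/2,\\
F_3&=y_3+M(1-x)-(1-x^2)/2.
\end{aligned}$$

The mapping $F$ is strongly monotone with modulus $1/2$. With $[t]_+=\max\{t,0\}$, the lower level solution satisfies

$$y_2(x)=\big[h+(x^2-a^2)/2-M|x-a|\big]_+,\qquad y_3(x)=\big[(1-x^2)/2-M(1-x)\big]_+=0.$$

The model at $u$ replaces $x^2/2$ in both brackets by $ux-u^2/2$, which lies in $[-1/2,1/2]$. Hence $y_2$ and $\bar y_2$ vanish outside $I_2=\{x:|x-a|\le(h+1)/M\}$, while $y_3$ and $\bar y_3$ vanish outside $I_3=[1-1/M,1]$. For large $M$, the intervals $[0,1/2]$, $I_2$ and $I_3$ are disjoint. At most one bracket then contributes to $\tilde f(x)-m_u(x)$, and Assumption 1 follows.

Next,

$$\tilde f(x)=\min\big\{\lambda a^2/2+\zeta x,\ \ M|x-a|+\zeta(x-a)-(x^2-a^2)/2\big\}.$$

We have $\tilde f(a)=0$ and $|x-a|\le a$ on $X$, and the second expression is at least $(M-2)|x-a|$. So Assumption 2 holds with $x^*=a$ when $M$ is large.

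Start from $x^0=0$. Outside $I_3$,

$$m_0(x)=\min\big\{\lambda a^2/2+\zeta x,\ \ a^2/2+M|x-a|+\zeta(x-a)\big\}\ge\min\{\lambda,1\}\,a^2/2,$$

whereas $m_0(1)$ is the left side of (2). A radius of at least 1 therefore yields a trial point in $I_3$. Every other radius yields a trial point in $[0,1/2]$. On both intervals $\tilde f(x)=\tilde f(0)+\zeta x$, so no point other than 0 is ever accepted. □

## 3 Convergence results

The model minimizer may be worse than the current iterate and still indicate a direction that approaches $x^*$. Averaging in the manner of Mann [9] exploits this.

**Theorem 3** *Let $q<1$. Whenever $\theta_k\le1-q$, algorithm Average satisfies*

$$\|x^{k+1}-x^*\|^2\le\big(1-\theta_k(1-q)\big)\|x^k-x^*\|^2.$$

*In particular, it converges linearly to $x^*$ if $\theta_k=1-q$. If $\theta_k=1/(k+1)$, it converges to $x^*$ without knowledge of $\tau$ or $\lambda$.*

**Proof.** Let $p=z^k-x^k$ and $e=x^*-x^k$. Lemma 1 and Assumption 2 give $\|p-e\|^2\le q(\|p\|^2+\|e\|^2)$, that is,

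$$2\langle p,e\rangle\ge(1-q)(\|p\|^2+\|e\|^2).$$

Consequently

$$\|e-\theta_kp\|^2\le\big(1-\theta_k(1-q)\big)\|e\|^2-\theta_k(1-q-\theta_k)\|p\|^2.$$

For the last claim, the stepsizes are eventually below $1-q$ and their sum diverges. □

**Theorem 4** *Algorithm MaxMin satisfies $\|x^{k+1}-x^*\|\le\sqrt q\,\|x^k-x^*\|$.*

**Proof.** Let $U(x)=m_{x^k}(x)+\frac\tau2\|x-x^k\|^2$. By Assumption 1,

$$\tilde f(x)\le U(x)\le\tilde f(x)+\tau\|x-x^k\|^2.$$

The function $\psi(v)=\min_{x\in X}\{U(x)-\frac\lambda2\|x-v\|^2\}$ is continuous and strongly concave with modulus $\lambda$, and $x^{k+1}$ is its maximizer over $X$. Assumption 2 gives $\psi(x^*)\ge\tilde f(x^*)$. With $\rho=\|x^{k+1}-x^*\|$, we obtain

$$\begin{aligned}
\tilde f(x^*)+\tfrac\lambda2\rho^2&\le\psi(x^*)+\tfrac\lambda2\rho^2\\
&\le\psi(x^{k+1})&&\text{by strong concavity}\\
&\le U(x^*)-\tfrac\lambda2\rho^2&&\text{by taking }x=x^*\\
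&\le\tilde f(x^*)+\tau\|x^k-x^*\|^2-\tfrac\lambda2\rho^2.
\end{aligned}$$

Hence $\lambda\rho^2\le\tau\|x^k-x^*\|^2$. □

For $q\ge1$ we use two classical facts about $\mathbb R^n$.

- A set of diameter $D$ lies in a closed ball of radius $D\sqrt{n/(2n+2)}$ (Jung [7]).
- For $t>1$, a ball of radius $t$ can be covered by at most $Cn^{5/2}t^n$ unit balls, where $C$ is an absolute constant (Rogers [14]).

**Theorem 5** *Let $\nu=1$ if $q=1$, and $\nu=Cn^{5/2}q^{n/2}$ if $q>1$. A point within distance $\eta<R$ of $x^*$ can be found with at most $\nu\lceil(2n+2)\ln(R/\eta)\rceil$ evaluations.*

**Proof.** Suppose that a ball $\mathcal B$ of radius $\rho$ is known to contain $x^*$. Cover it by at most $\nu$ balls of radius $\rho/\sqrt q$, and evaluate at the projections $u$ of their centres onto $X$. Every point of $\mathcal B\cap X$ is within $\rho/\sqrt q$ of some $u$. Define

$$m^-(x)=\max_u\big\{m_u(x)-\tfrac\tau2\|x-u\|^2\big\},\qquad m^+(x)=\min_u\big\{m_u(x)+\tfrac\tau2\|x-u\|^2\big\}.$$

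Then $m^-\le\tilde f\le m^+$ on $X$, and $m^+-m^-\le\tau\rho^2/q=\lambda\rho^2$ on $\mathcal B\cap X$. The set

$$S=\big\{z\in\mathcal B\cap X:\ m^-(z)+\tfrac\lambda2\|x-z\|^2\le m^+(x)\ \ \forall x\in X\big\}$$

is determined by the evaluations and contains $x^*$. For $z,z'\in S$, add the inequality for $z$ at $x=z'$ to the inequality for $z'$ at $x=z$. This gives

$$\lambda\|z-z'\|^2\le(m^+-m^-)(z)+(m^+-m^-)(z')\le2\lambda\rho^2.$$

By Jung's theorem, $S$ lies in a ball of radius $\rho\sqrt{n/(n+1)}\le\rho\,e^{-1/(2n+2)}$. Repeating this step from $\rho=R$ proves the result. □

## 4 Complexity analysis

All lower bounds use one template. By rescaling, it is enough to treat $\tau=1$, $\lambda=1/q$ and a convenient value of $R$. An example extends to any higher dimension by adding coordinates fixed at zero.

Fix integers $K\ge1$ and $N\ge2$, and a number $\omega\in(0,1]$. Let $r_j=\omega^j$, $n=KN$ and

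$$X=\Big\{x\in\mathbb R_+^{K\times N}:\ \sum_{a=1}^Nx_{ja}=r_j,\quad j=1,\dots,K\Big\}.$$

We write $x_j$ for the $j$th block of $x$. A vertex $z$ corresponds to a word $(a_1,\dots,a_K)$ through $z_{ja_j}=r_j$. All vertices have norm $R=(\sum_{j=1}^Kr_j^2)^{1/2}$.

The solution $x^*$ will be the vertex of a hidden word $s=(s_1,\dots,s_K)$, drawn uniformly at random. Note that

$$\tfrac12\|z-x^*\|^2=\sum_{j:\,a_j\ne s_j}r_j^2.$$

Given functions $g$ and $\phi_{ja}$ that have Lipschitz gradients and may depend on $s$, consider the program

$$f=g(x)-\sum_{j,a}y_{ja},\qquad F_{ja}=y_{ja}+\phi_{ja}(x)-M\Big(\frac{x_{ja}}{r_j}-\frac34\Big),\qquad Y(x)=\mathbb R^n_+.\tag{3}$$

It belongs to the setting of [10], with $\beta=1$. The term in $M$ pushes $x$ towards the vertices, as in the classical bilevel formulations of 0-1 programs [1]. For a vertex $z$ with word $(a_j)$, put $c_z=g+\sum_j\phi_{ja_j}$.

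**Lemma 2** *Quadratic growth need only be checked at the vertices. More precisely, suppose that for every $s$ and every vertex $z$,*

$$c_z(z)-c_{x^*}(x^*)\ge\lambda\sum_{j:\,a_j\ne s_j}r_j^2.\tag{4}$$

*Then $M$ can be chosen independently of $s$ so that:*

*(i) $y_{ja}(x)=\bar y_{ja}(x)=0$ whenever $x_{ja}\le r_j/2$, for every linearization point in $X$;*

*(ii) Assumption 2 holds, and every vertex is a strict local minimizer of $\tilde f$.*

**Proof.** Take $M$ so large that, for all $s$, the functions $\phi_{ja}$ and their linearizations $\bar\phi_{ja}$ at points of $X$ are bounded in absolute value by $M/8$ on $X$. We have

$$y_{ja}(x)=\big[M(x_{ja}/r_j-3/4)-\phi_{ja}(x)\big]_+,$$

and the same formula with $\bar\phi_{ja}$ gives $\bar y_{ja}(x)$. This proves (i).

Given $x\in X$, let $a_j$ index a largest coordinate of $x_j$, and let $z$ be the corresponding vertex. Put $t_j=1-x_{ja_j}/r_j\in[0,1]$, so that $\|x-z\|\le2\sum_jt_j$. By (i),

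$$\begin{aligned}
\tilde f(x)+\frac{KM}4&=g(x)+\sum_j\min\Big\{\frac M4,\ Mt_j+\phi_{ja_j}(x)\Big\}\\
&\ge c_z(x)+\frac M8\sum_jt_j\ \ge\ c_z(x)+\frac M{16}\|x-z\|,
\end{aligned}$$

with equality at $x=z$. Let $M/16$ exceed the Lipschitz constants on $X$ of the finitely many functions $c_z$ and $c_z-\frac\lambda2\|\cdot-x^*\|^2$. Then $\tilde f(x)>\tilde f(z)$ for $x\ne z$, which gives strict local minimality. Moreover,

$$\tilde f(x)-\tfrac\lambda2\|x-x^*\|^2\ge\tilde f(z)-\tfrac\lambda2\|z-x^*\|^2\ge\tilde f(x^*),$$

where the last inequality is (4). □

Fix $\gamma\in(0,1)$. Call a point $u\in X$ *$j$-blind* if $u_{is_i}<\gamma r_i$ for all $i=j,\dots,K$.

**Lemma 3** *Suppose that, for each $j$, there are reference data of the form (3) that depend only on $s_1,\dots,s_j$ and agree with the true data near every $j$-blind point. Then any randomized algorithm making at most $k<K$ evaluations returns a point $\hat x$ with*

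$$\|\hat x-x^*\|^2\ge(1-\gamma)^2\sum_{j=k+1}^Kr_j^2,\tag{5}$$

*except with probability at most $(k+1)K/(\gamma N)$.*

**Proof.** Fix the random choices of the algorithm. We may assume that it makes exactly $k$ evaluations. We may also assume that $\hat x\in X$, since projection onto $X$ does not increase the error.

Consider a fictitious run in which the $j$th evaluation is answered from the $j$th reference data. If the algorithm is undefined on these answers, extend it arbitrarily with values in $X$. Let $u^1,\dots,u^k$ be the evaluation points and $u^{k+1}$ the output.

The point $u^j$ depends only on $s_1,\dots,s_{j-1}$. For $i\ge j$, the nonnegative variable $u^j_{is_i}$ therefore has mean $r_i/N$. By Markov's inequality, it reaches $\gamma r_i$ with probability at most $1/(\gamma N)$. Outside an event of the stated probability, every $u^j$ is thus $j$-blind.

In that case the true run coincides with the fictitious one, by induction on $j$. Its output is $(k+1)$-blind, which implies (5). □

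For $\omega<1$, inequality (5) reads

$$\|\hat x-x^*\|^2\ge(1-\gamma)^2\,\frac{\omega^{2k}-\omega^{2K}}{1-\omega^{2K}}\,R^2.\tag{6}$$

In the following theorems, probabilities refer to the algorithm's random choices and to a uniformly drawn member of a finite family of programs. By averaging, each bound holds for at least one fixed member.

**Theorem 6** *Let $0<q\le1$, $k\ge0$ and $\delta\in(0,1)$. In sufficiently high dimension there is a finite family of programs with ratio $q$ on which every algorithm making at most $k$ evaluations satisfies*

$$\|\hat x-x^*\|\ge(1-\delta)\,q^{k/2}R$$

*with probability at least $1-\delta$.*

**Proof.** Let $\omega=(1-\gamma)\sqrt q$ and $g(x)=-\frac12\|x\|^2$. In the first block, take the constants $\phi_{1s_1}=0$ and $\phi_{1a}=\lambda r_1^2$ for $a\ne s_1$. For $j\ge2$, take

$$\phi_{ja}(x)=\sum_{i:\ (i,a)\ne(s_{j-1},s_j)}\big[x_{j-1,i}-\gamma r_{j-1}\big]_+^2.$$

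Thus each block $j\ge2$ omits exactly one term, and only this omission depends on $s$.

*Assumption 2.* The function $g$ is constant on the vertices. All $\phi_{ja}$ are nonnegative, and $\phi_{js_j}(x^*)=0$. If a vertex $z$ has $a_j\ne s_j$ with $j\ge2$, then

$$\phi_{ja_j}(z)=(1-\gamma)^2r_{j-1}^2=\lambda r_j^2.$$

The same value holds for $j=1$ by definition. This gives (4), and we choose $M$ by Lemma 2.

*Assumption 1.* For $j\ge2$, the function $\phi_{ja}$ is convex, depends only on $x_{j-1}$, and has a 2-Lipschitz gradient. Linearizing at $u$ gives

$$0\le\bar y_{ja}(x)-y_{ja}(x)\le\phi_{ja}(x)-\bar\phi_{ja}(x)\le\|x_{j-1}-u_{j-1}\|^2.$$

The first block has no error. By Lemma 2(i), at most one index $a$ contributes in each other block. Hence

$$\tilde f(x)-m_u(x)+\tfrac12\|x-u\|^2=\sum_{j,a}\big(\bar y_{ja}(x)-y_{ja}(x)\big)\in\big[0,\|x-u\|^2\big],$$

which is Assumption 1 with $\tau=1$.

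*Reference data.* Restore the omitted terms of blocks $j+1,\dots,K$. These are the terms $[x_{is_i}-\gamma r_i]_+^2$ with $j\le i<K$, and they vanish near every $j$-blind point. The resulting data depend only on $s_1,\dots,s_j$, so Lemma 3 applies.

Choose $\gamma$ small and then $K$ large, so that the right side of (6) is at least $(1-\delta)^2q^kR^2$. Finally choose $N\ge(k+1)K/(\gamma\delta)$. □

If $q<1$ and $q^{k/2}R>\eta$, Theorem 6 with small $\delta$ shows that $k$ evaluations do not suffice. Together with Theorem 4, this proves the exact count in the first row of Table 1.

The next result places all the nonlinearity at the upper level. It adapts the quadratic chain of Nesterov [12], flattened near zero as in Woodworth and Srebro [16].

**Theorem 7** *Theorem 6 holds for additive programs if $q^{k/2}$ is replaced by $(q/(2-q))^k$. Moreover, for $q=1$, $k\ge1$ and $n\ge512k^4$, there is a finite family of additive programs on which every algorithm making at most $k$ evaluations has $\|\hat x-x^*\|>R/2$ with probability at least $1/2$.*

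**Proof.** Let $\gamma<1/4$, and define $\omega\in(0,1)$ by

$$(1-4\gamma)(1+1/\omega)=2\lambda.$$

Write $\xi_j=x_{js_j}$ for $1\le j\le K$, with $\xi_0=r_0=1$ and $\xi_{K+1}=0$. Take $\phi_{ja}=0$ and $g=\frac12\|x\|^2-G$, where

$$G(x)=\frac14\sum_{j=1}^{K+1}\big[\xi_{j-1}+\xi_j-\gamma(r_{j-1}+r_j)\big]_+^2.$$

The function $G$ is continuously differentiable and piecewise quadratic. Each variable $\xi_j$ appears in two terms, so the Hessians of the pieces lie between $0$ and $2I$. Thus $\nabla g$ is 1-Lipschitz and the program is additive.

To check (4), pass from a vertex $z$ to $x^*$ by correcting its wrong letters from left to right. When letter $j$ is corrected, $\xi_j$ rises from 0 to $r_j$, while $\xi_{j-1}=r_{j-1}$ and $\xi_{j+1}\ge0$. The $j$th square increases by

$$r_j\big(2r_{j-1}+r_j-2\gamma(r_{j-1}+r_j)\big)\ge(1-4\gamma)(2r_{j-1}r_j+r_j^2).$$

The argument of the next square starts at or above $-2\gamma r_j$. By convexity, that square increases by at least $(1-2\gamma)^2r_j^2\ge(1-4\gamma)r_j^2$. So $G$ increases by at least

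$$\tfrac12(1-4\gamma)(1+1/\omega)\,r_j^2=\lambda r_j^2.$$

Since all vertices have the same norm, (4) follows.

The $j$th reference data are obtained by keeping only the first $j$ terms of $G$, as the others vanish near every $j$-blind point. Lemmas 2 and 3 therefore apply. Since $\omega\to q/(2-q)$ as $\gamma\to0$, the first claim follows as in Theorem 6.

For $q=1$, take $K=2k$, $\gamma=1/(32k)$ and $N=256k^3$. Then $\omega\ge1-8\gamma$, so $\omega^{2k}\ge1/2$. The right side of (6) equals

$$(1-\gamma)^2\frac{\omega^{2k}}{1+\omega^{2k}}R^2\ge\Big(\frac{31}{32}\Big)^2\frac{R^2}3>\frac{R^2}4.$$

The exceptional probability in Lemma 3 is at most $128k^3/N=1/2$. □

Because $q/(2-q)\ge q^2$, the dimension-free evaluation count of MaxMin is optimal within a factor of four, up to rounding, even on additive programs.

**Theorem 8** *Let $q>1$ and $\gamma=1-q^{-1/2}$, and let $n$ be a positive multiple of $\lceil4/\gamma\rceil$. There is a finite family of additive programs with ratio $q$, having $n$ variables at each level, on which every algorithm making at most $k$ evaluations satisfies*

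$$\Pr\big(\|\hat x-x^*\|\le R/\sqrt q\,\big)\le(k+1)\,e^{-\gamma^2n/10}.$$

**Proof.** Take $\omega=1$, $N=\lceil4/\gamma\rceil$ and $K=n/N$, so that $R^2=\|x^*\|^2=K$. Let $\phi_{ja}=0$ and

$$g(x)=\frac12\|x\|^2-\frac1K\big[\langle x,x^*\rangle-\gamma K\big]_+^2.$$

The subtracted function is convex with a 2-Lipschitz gradient, so $\nabla g$ is 1-Lipschitz.

Suppose that a vertex $z$ has $tK$ correct letters. By convexity, $[t-\gamma]_+^2\le t(1-\gamma)^2$ for $t\in[0,1]$. Since $(1-\gamma)^2=\lambda$,

$$g(z)-g(x^*)=K\big((1-\gamma)^2-[t-\gamma]_+^2\big)\ge\lambda(1-t)K.$$

This is (4), and Lemma 2 applies.

For fixed $u\in X$, the number $\langle u,x^*\rangle=\sum_ju_{js_j}$ is a sum of independent variables in $[0,1]$, each with mean $1/N$. Using $e^t\le1+2t$ on $[0,1]$ and $4/\gamma\le N\le5/\gamma$, we get

$$\Pr\big(\langle u,x^*\rangle\ge\gamma K\big)\le e^{-\gamma K}(1+2/N)^K\le e^{-\gamma K/2}\le e^{-\gamma^2n/10}.$$

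As in Lemma 3, fix the algorithm's random choices, project its output onto $X$, and consider the fictitious run with $g=\frac12\|x\|^2$. Its evaluation points and output do not depend on $s$. Except with probability at most $(k+1)e^{-\gamma^2n/10}$, they all satisfy $\langle u,x^*\rangle<\gamma K$. The true run is then identical, and

$$\|\hat x-x^*\|\ge\frac{\langle x^*-\hat x,x^*\rangle}{\sqrt K}>(1-\gamma)\sqrt K=\frac R{\sqrt q}.$$

□

## 5 Conclusion

Under global quadratic growth, "mildly nonlinear" has an exact meaning. The linesearch of BlTrust, when it spans $X$, has threshold $q=1/5$. Replacing the descent test by averaging raises the threshold to 1 with the same linearized programs. Beyond 1, no algorithm that evaluates the data at feasible points can avoid an exponential number of evaluations in the worst case.

These results count evaluations and leave aside the cost of solving the models. The threshold 1 is sharp whether $\tau$ is the model error of Assumption 1 or the explicit constant (1). The values $1/5$ and $\sqrt q$ have been shown to be sharp for the former only.

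Three questions remain open: the order of growth at $q=1$, which lies between $n^{1/4}$ and $n$; the base of the exponential for $q>1$; and the exact dimension-free contraction factor for additive programs, which lies between $q/(2-q)$ and $\sqrt q$.
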